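\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\td}{\mathbb{T}^d}
\newcommand{\rd}{\mathbb{R}^d}
\newcommand{\rds}{\mathbb{R}^{d,*}}
\newcommand{\oH}{\overline{H}}
\newcommand{\step}[1]{\medskip\noindent\textit{Step #1.}}
\newcommand{\case}[1]{\medskip\noindent\textit{Case #1.}}
\title{Closing Aubry sets of nonsmooth Lagrangians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Lagrangians on the $d$-dimensional torus that are continuous, and convex and superlinear in the velocity. We prove that adding a potential of arbitrarily small Lipschitz norm reduces the Aubry set to one periodic trajectory or one equilibrium. For mechanical Lagrangians whose kinetic energy comes from a continuous Finsler metric, the same conclusion holds on an open and dense set of Lipschitz or H\"older potentials. This is Ma\~n\'e's conjecture for that class. The conjecture fails for smoother potentials: for $d\geq 3$ and every modulus of continuity $\omega$, we construct a locally Lipschitz mechanical Lagrangian with an aperiodic Aubry set that persists under all small potentials of class $C^{1,\omega}$.

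\medskip\noindent\textbf{MSC:} 37J51, 49J52, 49N20, 35F21.
\end{abstract}

\section{Introduction}
This paper concerns the long-run optimal regimes of a variational problem on the torus $\td$ whose Lagrangian is only continuous. We ask whether these regimes are typically periodic.

The problem is to minimize the average action
\[\frac1r\int_0^rL(x(t),\dot x(t))\,dt\]
for large $r$. As $r\to\infty$, its value tends to $-\oH$, where $\oH$ is the unique constant for which the equation
\begin{equation}\label{eq:HJ}
H(x,-\nabla\varphi)=\oH,\qquad H(x,p)\triangleq\max_{v\in\rd}\big[pv-L(x,v)\big],
\end{equation}
has a viscosity solution. For continuous superlinear Lagrangians, Averboukh \cite{Av} built nearly optimal feedback strategies from such a solution by proximal aiming. He also showed that $-\oH$ is the least action of a holonomic measure. The minimizing (Mather) measures live over the Aubry set, which was studied for continuous Hamiltonians by Fathi and Siconolfi \cite{FS}. These results identify the optimal value, but they do not tell what the optimal regime typically looks like.

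For smooth Tonelli Lagrangians, Ma\~n\'e \cite{Mane96,Mane97} conjectured that, after a generic potential is added, the optimal regime is one periodic orbit or one equilibrium. Figalli and Rifford \cite{FR} proved that, for a Tonelli Hamiltonian of class $C^k$ with $k\geq4$, the Aubry set can be closed in this way by a potential that is small in $C^1$. Contreras \cite{Con24} treated the $C^2$ conjecture on surfaces. The recent preprints \cite{C2a,C2b} concern $C^2$-generic periodicity for Tonelli Lagrangians and twist maps. In ergodic optimization, generic periodicity was proved by Contreras \cite{Con16} for expanding maps, and by Huang, Lian, Ma, Xu and Zhang \cite{HLMXZ} for Axiom A attractors of flows.

All these works start from a flow or a map. A continuous Lagrangian has no Euler--Lagrange flow, and its minimizers may have corners, branch and cross. Nor can one reduce to the smooth case by approximation, because the error is in general small only in the uniform norm. Even for $L=\frac12|v|^2+Pv$, the smooth theory does not describe generic Lipschitz potentials, since smooth functions are not dense among them.

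We obtain three results.
\begin{itemize}
\item For \emph{every} continuous Lagrangian that is convex and superlinear in $v$, the Aubry set can be reduced to one periodic trajectory or equilibrium by a potential of arbitrarily small Lipschitz norm (Theorem~\ref{th:closing}). For the perturbed problem, the solution to \eqref{eq:HJ} is unique up to a constant, and nearly optimal motions spend most of their time near this trajectory.
\item Let $L=\frac12F(x,v)^2+\xi(x)v$, where $F$ is a continuous Finsler metric and $\xi$ is of class $C^{0,\alpha}$, $0<\alpha\leq1$. Then the same conclusion holds on an open and dense set of potentials in $C^{0,\alpha}$ (Theorem~\ref{th:generic}). Neither differentiability nor strict convexity of $F$ is needed.
\item If $d\geq3$, then for every modulus $\omega$ there is a locally Lipschitz Lagrangian of this form for which no small $C^{1,\omega}$ potential produces a periodic minimizer (Theorem~\ref{th:solenoid}). In particular, Ma\~n\'e's conjecture in the $C^2$ topology does not extend to nonsmooth Lagrangians.
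\end{itemize}
For a general Lagrangian we prove density only, not openness. We do not settle the case of the $C^1$ topology.

The closed curve is found by a global minimization that needs no hyperbolicity or shadowing. A penalty on the period would distort the speed along the curve. We therefore measure the length of a closed curve by the integral of a differential form that is positive on nearly optimal closed curves. The form comes from a separation argument in the manner of Sullivan \cite{Sul}. The perturbation is a small multiple of the distance to the selected curve, a device familiar from ergodic optimization \cite{YH,Con16}.

Section~\ref{sect:notation} collects definitions and auxiliary facts. In Section~\ref{sect:choice} we select the closed curve, and in Section~\ref{sect:closing} we prove that it becomes optimal after the perturbation. Section~\ref{sect:generic} deals with generic periodicity. The counterexample is given in Section~\ref{sect:solenoid}.

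\section{Definitions and notation}\label{sect:notation}
\subsection{Phase space and curves}
We write $\rho$ for the flat distance on $\td=\rd/\mathbb Z^d$. It is bounded by $D\triangleq\sqrt d$. The distance from $x$ to a set $\Sigma$ is $\rho_\Sigma(x)$. Velocities are columns, and $\rds$ is the space of rows. For $\alpha\in(0,1]$, the space $C^{0,\alpha}(\td)$ carries the norm
\[\|V\|_\alpha\triangleq\max|V|+\sup_{x\neq y}\frac{|V(x)-V(y)|}{\rho(x,y)^\alpha}.\]
Thus $\|\cdot\|_1$ is the Lipschitz norm.

Throughout, $L:\td\times\rd\to\mathbb R$ is continuous, convex in $v$, and satisfies
\[\lim_{|v|\to\infty}\inf_{x\in\td}\frac{L(x,v)}{|v|}=+\infty.\]
Nonconvex Lagrangians are discussed in Remark~\ref{rem:nonconvex}.

All curves are absolutely continuous. For a curve $\gamma$ on a compact interval, $T(\gamma)$ is its duration and $S(\gamma)\triangleq\int L(\gamma,\dot\gamma)dt$ is its action. A \emph{segment} is a shortest path in $\td$ traversed with unit speed. A \emph{cycle} is a closed curve of positive duration. Constant curves are cycles. We use the same letter for a cycle, its periodic extension and its image.

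We shall use the following consequence of the Arzel\`a--Ascoli theorem and Tonelli's semicontinuity theorem. A sequence of equi-Lipschitz cycles whose durations stay in a compact subset of $(0,\infty)$ has a subsequence converging to a cycle. Along this subsequence, the action is lower semicontinuous, and $\int\zeta(\gamma)\dot\gamma\,dt$ converges for every continuous $\zeta:\td\to\rds$.

\subsection{Weak KAM solutions and Mather measures}
A probability measure $\nu$ on $\td\times\rd$ with finite first moment is \emph{holonomic} if $\int\nabla\phi(x)v\,d\nu=0$ for all $\phi\in C^1(\td)$. An example is the \emph{occupation measure} of a cycle, that is, the distribution of $(\gamma(t),\dot\gamma(t))$ over one period.

Write $\oH=\oH(L)$. Equation \eqref{eq:HJ} has a viscosity solution, every solution $\varphi$ is Lipschitz continuous, and the following facts hold \cite[Sections 2 and 4--6]{Av}.
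\begin{enumerate}
\item[(W1)] For every curve $x(\cdot)$ and all $s<t$,
\[\varphi(x(t))-\varphi(x(s))+\int_s^t\big(L(x,\dot x)+\oH\big)d\tau\geq0.\]
\item[(W2)] Every point is the origin of a \emph{calibrated} curve, that is, a curve on $[0,\infty)$ for which (W1) is always an equality.
\item[(W3)] The minimum of $\int L\,d\nu$ over holonomic measures equals $-\oH$. The minimizers are called \emph{Mather measures}.
\end{enumerate}
To get (W2), one combines the weak KAM theorem of \cite[Section 5]{Av} with Tonelli's existence theorem on consecutive unit intervals. By (W1) and (W2), $-\oH$ is the least long-run average action of a curve, and calibrated curves attain it.

\begin{lemma}\label{lm:speed}
There is $R\geq1$ such that the calibrated curves of all Lagrangians $L+V(x)+Pv$, where $V$ is continuous, $|V|\leq1$ and $|P|\leq1$, are $R$-Lipschitz.
\end{lemma}
\begin{proof}
These Lagrangians are uniformly bounded from below, and uniformly bounded for $|v|\leq1$. Hence their constants $\oH$ are uniformly bounded. Applying (W1) to segments gives a common Lipschitz constant for the solutions. Therefore $L(x,\dot x)\leq C(1+|\dot x|)$ a.e.\ along calibrated curves, with a common constant $C$. Superlinearity bounds $|\dot x|$.
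\end{proof}

We call $R$-Lipschitz curves \emph{tame}. Segments are tame. We also set
\[K\triangleq2+\max\big\{|L(x,v)+\oH|:\ x\in\td,\ |v|\leq1\big\}.\]
By (W1), solutions to \eqref{eq:HJ} are $K$-Lipschitz.

\subsection{Optimal cycles}
By (W1), every cycle satisfies $S(\gamma)+\oH T(\gamma)\geq0$. The \emph{Aubry set} $\mathcal A(L)$ consists of the points $y$ for which the infimum of this quantity over the cycles through $y$ with $T(\gamma)\geq1$ is zero.

\begin{definition}
A cycle $\Gamma$ is \emph{optimal} for $L$ if $S(\Gamma)+\oH T(\Gamma)=0$. It is \emph{regular} if it is constant or is a bi-Lipschitz embedding of the circle $\mathbb R/T(\Gamma)\mathbb Z$. It is \emph{strictly optimal} for $L$ if it is regular and is optimal for $L-\kappa\rho_\Gamma$ with some $\kappa>0$.
\end{definition}

An optimal cycle is calibrated for every solution to \eqref{eq:HJ}. If we add a nonnegative potential that vanishes on an optimal cycle, the cycle stays optimal and $\oH$ does not change. In particular, strictly optimal cycles are optimal.

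\begin{lemma}\label{lm:regular}
If $L$ has an optimal cycle, then it has a regular optimal cycle.
\end{lemma}
\begin{proof}
We may assume that $\oH=0$ and that no constant cycle is optimal. Then $L(x,0)\geq2m$ for some $m>0$ and all $x$. A tame cycle of short duration is contractible, so its mean velocity is zero. Uniform continuity of $L$ on compact sets and Jensen's inequality give $\tau_0>0$ such that $S(\gamma)\geq mT(\gamma)$ for all tame cycles with $T(\gamma)\leq\tau_0$.

Optimal cycles are tame, so their durations exceed $\tau_0$. By compactness, there is an optimal cycle $\Gamma$ of least duration. It is injective on the circle, since a self-intersection would split it into two optimal cycles. Let $0<(1+R)(t-s)\leq\tau_0$, and close the calibrated arc $\Gamma|_{[s,t]}$ by a segment. This gives $m(t-s)\leq2K\rho(\Gamma(s),\Gamma(t))$. Together with injectivity, this shows that $\Gamma$ is bi-Lipschitz.
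\end{proof}

\begin{proposition}\label{prop:turnpike}
Let $\Sigma\subset\td$ be nonempty and compact, and let $\oH(L-\kappa\rho_\Sigma)=\oH(L)$ for some $\kappa>0$. Then there is a constant $C$ such that, for all curves and all $r>0$,
\begin{equation}\label{ineq:turnpike}
\kappa\int_0^r\rho_\Sigma(x(t))dt\leq\int_0^r\big(L(x,\dot x)+\oH\big)dt+C.
\end{equation}
Moreover, $\mathcal A(L)\subset\Sigma$, and every Mather measure is concentrated on $\Sigma\times\rd$.
\end{proposition}
\begin{proof}
Property (W1) for $L-\kappa\rho_\Sigma$ gives \eqref{ineq:turnpike}, with $C=0$ in the case of cycles. Property (W3) for the same Lagrangian gives $\int\rho_\Sigma\,d\mu=0$ for each Mather measure $\mu$ of $L$.

Let $y\notin\Sigma$. Consider the cycles with $\gamma(0)=y$, $T(\gamma)\geq1$ and $S(\gamma)+\oH T(\gamma)\leq1$. By (W1) on $[1,T(\gamma)]$, their actions on $[0,1]$ are uniformly bounded. By superlinearity, they are equicontinuous on $[0,1]$. Hence $\int\rho_\Sigma(\gamma)dt$ is bounded away from zero on these cycles, and so is $S(\gamma)+\oH T(\gamma)$. Thus $y\notin\mathcal A(L)$.
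\end{proof}

\begin{corollary}\label{cor:strict}
Let $\Gamma$ be strictly optimal for $L$. Then $\mathcal A(L)=\Gamma$, every Mather measure is concentrated on $\Gamma\times\rd$, estimate \eqref{ineq:turnpike} holds with $\Sigma=\Gamma$, and the solution to \eqref{eq:HJ} is unique up to an additive constant.
\end{corollary}
\begin{proof}
An optimal cycle lies in $\mathcal A(L)$, so only uniqueness needs proof. Let $\varphi_1,\varphi_2$ be solutions. Since $\Gamma$ is calibrated for both, we may assume that $\varphi_1=\varphi_2$ on $\Gamma$. Let $x(\cdot)$ be calibrated for $\varphi_1$, with $x(0)=y$. By (W1) for $\varphi_2$,
\[(\varphi_1-\varphi_2)(y)\geq(\varphi_1-\varphi_2)(x(r)).\]
By \eqref{ineq:turnpike}, $\int_0^\infty\rho_\Gamma(x(t))dt<\infty$, so the right-hand side tends to zero along a sequence. Thus $\varphi_1\geq\varphi_2$, and the reverse inequality follows by symmetry.
\end{proof}

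\subsection{Approximate primitives}
The next lemma says that a differential form is almost exact near a bi-Lipschitz curve. Given a Lipschitz function $\varphi$ and maps $\zeta:\td\to\rds$, $b:\td\to\mathbb R$ of class $C^{0,\alpha}$, we put, for a curve $x(\cdot)$,
\[\theta[x](t)\triangleq\zeta(x(t))\dot x(t)+b(x(t))\frac{d}{dt}\varphi(x(t)).\]

\begin{lemma}\label{lm:whitney}
Let $I$ be a point, a compact interval or a circle, and let $\Gamma:I\to\td$ be a bi-Lipschitz embedding. If $I$ is a circle, assume that $\int_I\theta[\Gamma]dt=0$. Then there is a Lipschitz function $G$ on $\td$ such that, a.e.\ along every curve,
\[\Big|\theta[x]-\frac d{dt}G(x)\Big|\leq C\big(\|\zeta\|_\alpha+\|b\|_\alpha\big)\,\rho_{\Gamma(I)}(x)^\alpha\,|\dot x|.\]
The constant $C$ depends only on $d$, $\alpha$ and the Lipschitz constants of $\varphi$, $\Gamma$ and $\Gamma^{-1}$.
\end{lemma}
\begin{proof}
Let $\iota(x)\triangleq\frac1{2\pi}(\cos2\pi x_j,\sin2\pi x_j)_{j=1}^d$. Its Jacobi matrix $\iota'$ satisfies $\iota'^\top\iota'=\mathrm{Id}$. The map $\Psi\triangleq(\iota,\varphi)$ is a bi-Lipschitz embedding of $\td$ into $\mathbb R^{2d+1}$, and
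\[\theta[x]=\beta(x)\frac d{dt}\Psi(x),\qquad\beta\triangleq(\zeta\iota'^\top,b).\]
Let $f$ be a primitive of $\theta[\Gamma]$ on $I$ that vanishes at some point. We regard $f$ and $\beta$ as functions on the compact set $E\triangleq\Psi(\Gamma(I))$. Integrating along the shortest arc of $I$ between two points, we obtain, for $y,z\in E$,
\begin{gather*}
|f(y)|\leq A,\qquad|\beta(y)|\leq A,\qquad|\beta(z)-\beta(y)|\leq A|z-y|^\alpha,\\
|f(z)-f(y)-\beta(y)(z-y)|\leq A|z-y|^{1+\alpha},
\end{gather*}
where $A=C(\|\zeta\|_\alpha+\|b\|_\alpha)$. Under these conditions, Whitney's extension theorem \cite[Chapter VI, Theorem 4]{Stein} provides $g\in C^1(\mathbb R^{2d+1})$ such that $g=f$ and $\nabla g=\beta$ on $E$, and $\nabla g$ is $\alpha$-H\"older with constant $C(d,\alpha)A$. Put $G\triangleq g\circ\Psi$. Then
\[\theta[x]-\frac d{dt}G(x)=\big(\beta-\nabla g\circ\Psi\big)(x)\,\frac d{dt}\Psi(x).\]
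The first factor vanishes on $\Gamma(I)$ and is $\alpha$-H\"older with constant at most $CA$.
\end{proof}

\section{Choice of the cycle}\label{sect:choice}
In this section we assume that $\oH(L)=0$ and that $L$ has no optimal cycle. Thus every cycle has positive action. In particular, $L(x,0)>0$ for all $x$.

\begin{proposition}\label{prop:basic}
For each $M>0$ there is $m(M)>0$ such that $S(\gamma)\geq m(M)T(\gamma)$ for all tame cycles with $T(\gamma)\leq M$. On the other hand, there are tame cycles with $T(\gamma)\geq1$ and arbitrarily small action.
\end{proposition}
\begin{proof}
Repeating a cycle does not change $S/T$, so in the first statement we may assume that $T(\gamma)\in[M/2,M]$. If the statement failed, compactness would give a cycle of nonpositive action.

A calibrated curve takes arbitrarily close values at two distinct integer times. If these values are at distance $\sigma$, closing the arc between them by a segment gives a tame cycle of action at most $2K\sigma$.
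\end{proof}

\begin{proposition}\label{prop:clock}
There are a smooth map $\zeta:\td\to\rds$ and $\delta\in(0,1)$ such that
\[N(\gamma)\triangleq\int\zeta(\gamma)\dot\gamma\,dt\geq T(\gamma)\]
for every tame cycle with $S(\gamma)\leq\delta T(\gamma)$.
\end{proposition}
\begin{proof}
Let $\mathcal M$ be the set of Mather measures concentrated on $\{|v|\leq R\}$. It is convex and narrowly compact. Each $\mu\in\mathcal M$ defines the linear functional $\zeta\mapsto\int\zeta(x)v\,d\mu$ on $C(\td;\rds)$. This functional is not zero. Otherwise the conditional mean of $v$ given $x$ would vanish, and Jensen's inequality would yield
\[0=\int L\,d\mu\geq\int L(x,0)\,d\mu>0.\]
These functionals thus form a convex weak$^*$ compact set that does not contain zero. By the Hahn--Banach theorem and uniform approximation, there is a smooth $\zeta$ with $\int\zeta(x)v\,d\mu\geq2$ for all $\mu\in\mathcal M$.

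Suppose that no $\delta$ works for this $\zeta$. Then there are tame cycles with $S/T\to0$ and $N/T<1$. A limit point $\mu$ of their occupation measures belongs to $\mathcal M$ and satisfies $\int\zeta(x)v\,d\mu\leq1$. This is a contradiction.
\end{proof}

We use the notation $N(\gamma)$ for nonclosed curves as well. Fix $Z\geq1$ such that $|N(\gamma)|\leq ZT(\gamma)$ for all tame curves. Let $\mathcal K$ be the set of tame cycles with $T(\gamma)\geq1$ and $S(\gamma)\leq\delta T(\gamma)$. It is nonempty by Proposition~\ref{prop:basic}. For $\eta>0$, consider the problem
\begin{equation}\label{problem:J}
\text{minimize}\quad J_\eta(\gamma)\triangleq N(\gamma)\Big(\frac{S(\gamma)}{T(\gamma)}+\eta\Big)\quad\text{over }\gamma\in\mathcal K.
\end{equation}
On $\mathcal K$ we have
\begin{equation}\label{ineq:J}
S+\eta T\leq J_\eta\leq Z(S+\eta T).
\end{equation}
Minimizing sequences therefore have bounded durations, and by compactness there is a minimizer $\Gamma=\Gamma_\eta$. We denote
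\[T_*\triangleq T(\Gamma),\qquad N_*\triangleq N(\Gamma),\qquad\lambda\triangleq S(\Gamma)/T_*,\qquad a\triangleq\lambda+\eta.\]
Note that $N_*\geq T_*\geq1$, $0<\lambda<a$ and $J_\eta(\Gamma)=aN_*$. We have
\begin{equation}\label{limits}
aN_*\to0\quad\text{and}\quad T_*\to\infty\qquad\text{as }\eta\to0.
\end{equation}
The first limit follows from \eqref{ineq:J} and the second part of Proposition~\ref{prop:basic}. It implies that $\lambda\to0$, and then the first part of that proposition gives the second limit.

From now on, $\eta$ is so small that $4aN_*\leq\delta$. Put
\[S_\lambda(\gamma)\triangleq S(\gamma)-\lambda T(\gamma),\qquad\psi(y)\triangleq\min\{y,\,y/Z\}.\]
Thus $S_\lambda(\Gamma)=0$, and both $|S|$ and $|S_\lambda|$ are at most $K\sigma$ on a segment of length $\sigma$. The function $\psi$ is increasing and $\psi(y)\geq-|y|$.

\begin{proposition}\label{prop:key}
Every tame cycle with $T(\gamma)\geq1$ satisfies
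\[S_\lambda(\gamma)\geq a\,\psi\big(N_*-N(\gamma)\big).\]
\end{proposition}
\begin{proof}
If $\gamma\in\mathcal K$, the inequality $J_\eta(\gamma)\geq aN_*$ reads
\[S_\lambda(\gamma)\geq a\,\frac{T(\gamma)}{N(\gamma)}\big(N_*-N(\gamma)\big),\]
and $T(\gamma)/N(\gamma)\in[1/Z,1]$. If $\gamma\notin\mathcal K$, then $S_\lambda(\gamma)\geq\delta T(\gamma)/2$, whereas
\[a\psi\big(N_*-N(\gamma)\big)\leq a\big(N_*+T(\gamma)\big)\leq2aN_*T(\gamma)\leq\delta T(\gamma)/2.\qedhere\]
\end{proof}

Finally, we need two estimates on the shape of $\Gamma$ that are uniform in $\eta$. Let
\[f(t)\triangleq\int_0^t\zeta(\Gamma)\dot\Gamma\,d\tau,\]
so that $f(t+T_*)=f(t)+N_*$.

\begin{proposition}\label{prop:shape}
There is a constant $C_0>0$, independent of $\eta$, such that
\begin{equation}\label{ineq:f}
f(t)-f(s)\geq t-s-C_0\quad\text{whenever }-1\leq t-s\leq T_*.
\end{equation}
For each $M>0$ there is $c(M)>0$ such that, for all sufficiently small $\eta$,
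\begin{equation}\label{ineq:bilip}
\rho(\Gamma(s),\Gamma(t))\geq c(M)(t-s)\quad\text{whenever }0\leq t-s\leq M.
\end{equation}
\end{proposition}
\begin{proof}
Let $\tau\triangleq t-s\in(0,T_*)$ and $\sigma\triangleq\rho(\Gamma(s),\Gamma(t))$. Closing the arcs $\Gamma|_{[s,t]}$ and $\Gamma|_{[t,s+T_*]}$ by segments, we obtain tame cycles $\gamma_1$ and $\gamma_2$.

Since $S(\gamma_2)\geq0$ and $S(\Gamma)\leq1$, we have $S(\gamma_1)\leq1+2KD$. If $\delta\tau\geq1+2KD$, Proposition~\ref{prop:clock} gives $N(\gamma_1)\geq\tau$, whence $f(t)-f(s)\geq\tau-ZD$. If $-1\leq t-s\leq(1+2KD)/\delta$, we use the bound $|f(t)-f(s)|\leq Z|t-s|$. The case $t-s=T_*$ follows from $N_*\geq T_*$. This proves \eqref{ineq:f}.

Now let $\tau\leq M$, and put $m\triangleq m(M+D)$. By \eqref{limits}, we may assume that $T_*\geq M+1$ and $a(Z+1)\leq\min\{m/2,1\}$. Propositions~\ref{prop:basic} and~\ref{prop:key} give
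\[S_\lambda(\gamma_1)\geq(m-\lambda)\tau,\qquad S_\lambda(\gamma_2)\geq-aZ(\tau+\sigma).\]
The sum of the left-hand sides is at most $S_\lambda(\Gamma)+2K\sigma=2K\sigma$. Hence $m\tau/2\leq(2K+1)\sigma$, which is \eqref{ineq:bilip}.
\end{proof}

\section{Closing theorem}\label{sect:closing}
\begin{theorem}\label{th:closing}
Let $L$ be continuous, and convex and superlinear in $v$. For every $\varepsilon_0>0$ there is a Lipschitz potential $V$ with $\|V\|_1\leq\varepsilon_0$ such that $L+V$ has a strictly optimal cycle. In particular, the Aubry set of $L+V$ is a point or a simple closed curve, and all conclusions of Corollary~\ref{cor:strict} hold for $L+V$.
\end{theorem}

The proof rests on a lemma stating that a path of bounded duration between two points of $\Gamma$ gains little over $\Gamma$ itself. We keep the assumptions and notation of Section~\ref{sect:choice}. The function
\[u(t)\triangleq\int_0^t\big(L(\Gamma,\dot\Gamma)-\lambda\big)d\tau\]
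is $T_*$-periodic.

\begin{lemma}\label{lm:bridge}
For every $B>0$ there is a constant $C_1$ with the following property. If $\eta$ is sufficiently small, then every tame curve $\pi$ from $\Gamma(s)$ to $\Gamma(s')$ with $T(\pi)\leq B$ satisfies
\[E(\pi)\triangleq S_\lambda(\pi)-u(s')+u(s)\geq-\frac{C_1}{T_*}\int\rho_\Gamma(\pi(t))dt.\]
\end{lemma}
\begin{proof}
Put $M\triangleq C_0+Z(B+D)+1$. Changing $s'$ by a multiple of $T_*$, we arrange that
\begin{equation}\label{normal}
s-1<s'\leq s+T_*-1.
\end{equation}
First let $\pi$ be any tame curve from $\Gamma(s)$ to $\Gamma(s')$ of duration at most $B+D$. Following $\pi$ and then $\Gamma|_{[s',s+T_*]}$, we obtain a tame cycle $\gamma$ with $T(\gamma)\geq1$ and $S_\lambda(\gamma)=E(\pi)$. Proposition~\ref{prop:key} gives
\begin{equation}\label{ineq:E}
E(\pi)\geq a\psi(y(\pi)),\qquad y(\pi)\triangleq f(s')-f(s)-N(\pi).
\end{equation}
By \eqref{ineq:f},
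\begin{equation}\label{ineq:y}
y(\pi)\geq s'-s+1-M\geq-M.
\end{equation}

Now let $T(\pi)\leq B$. Set $r_*\triangleq aT_*/(16KZ)$. By \eqref{limits}, we may assume that $T_*\geq8ZM$, $r_*\leq D$, and that \eqref{ineq:bilip} holds with $M+2$ in place of $M$. We split one period of $\Gamma$ into a near part and a far part:
\[I\triangleq[s-1,\,s+M+1],\qquad I'\triangleq[s+M+1,\,s+T_*-1].\]

\case{1} Suppose that $s'\geq s+M$. Then $y(\pi)\geq0$, and so $E(\pi)\geq0$.

\case{2} Suppose that $s'<s+M$ and that some point of $\pi$ lies within distance $r_*$ of $\Gamma(t)$, where $t\in I'$. We cut $\pi$ at this point and join the cut to $\Gamma(t)$ by two segments. This produces a curve $\pi_1$ from $\Gamma(s)$ to $\Gamma(t)$ and a curve $\pi_2$ from $\Gamma(t)$ to $\Gamma(s'+T_*)$, with
\[E(\pi)\geq E(\pi_1)+E(\pi_2)-2Kr_*.\]
Both curves have duration at most $B+D$, and both pairs $(s,t)$ and $(t,s'+T_*)$ satisfy \eqref{normal}. By \eqref{ineq:y}, each of the numbers $y(\pi_1)$, $y(\pi_2)$ is at least $-M$, and their sum is at least $T_*-2M$. Hence one of them is at least $T_*/4$. By \eqref{ineq:E},
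\[E(\pi)\geq a\Big(\frac{T_*}{4Z}-M\Big)-2Kr_*\geq\frac{aT_*}{8Z}-2Kr_*=0.\]

\case{3} Suppose that $s'<s+M$ and that $\pi$ stays at distance greater than $r_*$ from $\Gamma(I')$. Then, at every point of $\pi$,
\[\rho_\Gamma\geq\min\{r_*,\rho_{\Gamma(I)}\}\geq\frac{r_*}D\rho_{\Gamma(I)}.\]
By \eqref{ineq:bilip}, the arc $\Gamma|_I$ is bi-Lipschitz with constants independent of $\eta$ and $s$. We apply Lemma~\ref{lm:whitney} to this arc with $\alpha=1$, $b=0$, $\varphi=0$. Used along $\Gamma|_I$, it gives $f(s')-f(s)=G(\Gamma(s'))-G(\Gamma(s))$. Used along $\pi$, it then gives
\[|y(\pi)|\leq C_2\int\rho_{\Gamma(I)}(\pi(t))dt,\]
where $C_2$ does not depend on $\eta$, $s$ or $\pi$. Consequently,
\[E(\pi)\geq-a|y(\pi)|\geq-\frac{aC_2D}{r_*}\int\rho_\Gamma(\pi)dt=-\frac{16KZC_2D}{T_*}\int\rho_\Gamma(\pi)dt.\]
The lemma follows with $C_1\triangleq16KZC_2D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:closing}]
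We may assume that $\oH(L)=0$.

\step{1} It suffices to find a potential $V$ of arbitrarily small Lipschitz norm such that $L+V$ has an optimal cycle. Indeed, Lemma~\ref{lm:regular} then gives a regular optimal cycle $\Gamma'$, and $\Gamma'$ is strictly optimal for $L+V+\kappa\rho_{\Gamma'}$ with any $\kappa>0$. If $L$ itself has an optimal cycle, we take $V=0$. Otherwise, the assumptions of Section~\ref{sect:choice} hold.

\step{2} Fix $\varepsilon\in(0,1/D]$, and put
\[\ell\triangleq4K/\varepsilon,\qquad B\triangleq2\ell+2D.\]
By \eqref{limits}, we can choose $\eta$ so that Lemma~\ref{lm:bridge} applies and $C_1/T_*\leq\varepsilon/2$. Set
\[V\triangleq\varepsilon\rho_\Gamma.\]
Then $0\leq V\leq1$ and $\|V\|_1\leq(1+D)\varepsilon$. We shall show that $\Gamma$ is optimal for $L+V$.

\step{3} Let $x(\cdot)$ be a calibrated curve of $L+V$. It is tame by Lemma~\ref{lm:speed}. For $j=0,1,\dots$, let $t_j$ minimize $\rho_\Gamma(x(t))$ over $[j\ell,(j+1)\ell]$. Denote the minimum by $\sigma_j$, and let $\Gamma(s_j)$ be a point of $\Gamma$ nearest to $x(t_j)$. A minimum does not exceed a mean, so
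\begin{equation}\label{ineq:anchor}
2K\sigma_j\leq\frac{2K}{\ell}\int_{j\ell}^{(j+1)\ell}\rho_\Gamma(x)dt=\frac12\int_{j\ell}^{(j+1)\ell}V(x)dt.
\end{equation}
Consider the curve that goes from $\Gamma(s_j)$ to $x(t_j)$ along a segment, follows $x(\cdot)$ until $t_{j+1}$, and goes to $\Gamma(s_{j+1})$ along a segment. It is tame, and its duration is at most $B$. On the segments, $L-\lambda+V/2\leq K$. Lemma~\ref{lm:bridge} therefore yields
\[\int_{t_j}^{t_{j+1}}\Big(L(x,\dot x)-\lambda+\frac12V(x)\Big)dt+K(\sigma_j+\sigma_{j+1})\geq u(s_{j+1})-u(s_j).\]

\step{4} We sum these inequalities over $j=0,\dots,n-1$ and use \eqref{ineq:anchor}:
\[\int_{t_0}^{t_n}\Big(L(x,\dot x)-\lambda+\frac12V(x)\Big)dt+\frac12\int_0^{(n+1)\ell}V(x)dt\geq-2\max|u|.\]
Divide by $n\ell$ and let $n\to\infty$. Since $x(\cdot)$ is calibrated, we get $-\oH(L+V)\geq\lambda$. But $\lambda$ is the average action of $\Gamma$ for $L+V$. Hence $\Gamma$ is optimal for $L+V$.
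\end{proof}

Applying the theorem to $L+V_0$, we obtain the following statement.
\begin{corollary}
Under the assumptions of Theorem~\ref{th:closing}, the potentials $V$ for which $L+V$ has a strictly optimal cycle are dense in $C^{0,\alpha}(\td)$ for every $\alpha\in(0,1]$.
\end{corollary}

\begin{remark}
The motions generated by proximal aiming with accuracy $\varepsilon$ satisfy $\int_0^r(L+\oH)dt\leq(r+1)\varepsilon+2\max|\varphi|$; see \cite[Section 3]{Av}. If $\Gamma$ is strictly optimal, \eqref{ineq:turnpike} shows that their mean distance to $\Gamma$ on $[0,r]$ is at most $\varepsilon/\kappa+O(1/r)$, for every initial point.
\end{remark}

\begin{remark}\label{rem:nonconvex}
Let $L$ be continuous and superlinear, but not convex. Its convex envelope $L^{**}$ in $v$ is continuous and superlinear and has the same Hamiltonian. Let $V$ and $\Gamma$ be given by Theorem~\ref{th:closing} for $L^{**}$. Since $L\geq L^{**}$, the uniqueness of the solution, estimate \eqref{ineq:turnpike} and the concentration of Mather measures over $\Gamma$ hold for $L+V$ as well. In this case, $\Gamma$ is optimal for the relaxed problem.
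\end{remark}

\section{Generic periodicity}\label{sect:generic}
A \emph{continuous Finsler metric} is a continuous function $F$ on $\td\times\rd$ that is convex and positively homogeneous of degree one in $v$, and positive for $v\neq0$. Fix $\alpha\in(0,1]$ and a map $\xi:\td\to\rds$ of class $C^{0,\alpha}$. We consider the mechanical Lagrangians
\begin{equation}\label{mechanical}
L_{V,P}(x,v)\triangleq\frac12F(x,v)^2+\big(\xi(x)+P\big)v+V(x),
\end{equation}
where $V\in C^{0,\alpha}(\td)$, and $P\in\rds$ plays the role of a cohomology class.

\begin{theorem}\label{th:generic}
There is an open set $\mathcal O\subset C^{0,\alpha}(\td)\times\rds$ with the following properties.
\begin{enumerate}
\item For every $P$, the open set $\{V:(V,P)\in\mathcal O\}$ is dense in $C^{0,\alpha}(\td)$.
\item For $(V,P)\in\mathcal O$, the Lagrangian $L_{V,P}$ has a strictly optimal cycle. Its image, which is the Aubry set, is locally constant on $\mathcal O$.
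\item For $(V,P)\in\mathcal O$, every Mather measure has the same projection to $\td$ as the occupation measure of this cycle. If $F^2$ is strictly convex in $v$, this occupation measure is the only Mather measure.
\end{enumerate}
\end{theorem}
\begin{proof}
We construct $\mathcal O$ as a union of small balls.

\step{1} Take any pair $(V_*,P_*)$. Absorbing $P_*$ into $\xi$, we assume that $P_*=0$. By Theorem~\ref{th:closing}, there is $V_0$ arbitrarily close to $V_*$ such that $L_0\triangleq L_{V_0,0}$ has a regular optimal cycle $\Gamma$. If $L_0$ has a constant optimal cycle, we take $\Gamma$ constant. Let $(\varphi,\oH_0)$ solve \eqref{eq:HJ} for $L_0$, and let $R$ be given by Lemma~\ref{lm:speed} for $L_0$. Along a curve, we write $v=\dot x$ and $\dot\varphi=\frac d{dt}\varphi(x)$.

Fix an arbitrarily small $\kappa\in(0,1/D]$. We shall prove statements 2 and 3 for the pairs $(V_0+\kappa\rho_\Gamma^\alpha+U,P)$, where $\|U\|_\alpha+|P|$ is sufficiently small. This implies the theorem.

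The main point is to find a number $h$ and a Lipschitz function $\Phi$ such that, a.e.\ along every tame curve,
\begin{equation}\label{ineq:lock}
L_0+U+Pv+\frac\kappa2\rho_\Gamma^\alpha+\oH_0+h\geq\frac d{dt}\Phi(x),
\end{equation}
while the left-hand side has zero integral along a regular reparametrization of $\Gamma$.

\step{2} Let $\Gamma$ be a point $x_0$. Take $h\triangleq-U(x_0)$. We have $L_0+\oH_0\geq-\dot\varphi$ by (W1), and $U+h\geq-\|U\|_\alpha\rho_\Gamma^\alpha$. Lemma~\ref{lm:whitney} with $\zeta=P$ and $b=0$ gives $Pv\geq\frac d{dt}G(x)-CR|P|\rho_\Gamma^\alpha$. The sum of these inequalities yields \eqref{ineq:lock} for small $U$ and $P$. The left-hand side of \eqref{ineq:lock} vanishes along $\Gamma$.

\step{3} Let $\Gamma$ be nonconstant. Then no constant cycle is optimal, so $V_0+\oH_0>0$ everywhere. Put $a_0\triangleq\sqrt{2(V_0+\oH_0)}$. We claim that, a.e.\ along every curve,
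\begin{equation}\label{ineq:maupertuis}
a_0F+\xi v+\dot\varphi\geq0.
\end{equation}
To see this, take any subarc and introduce the new time $\tau$ by $d\tau=(F/a_0+\epsilon)dt$, where $\epsilon>0$. The integral of $L_0+\oH_0$ along the reparametrized arc is at most
\[\int\Big(a_0F+\xi v+\frac\epsilon2a_0^2\Big)dt.\]
Applying (W1) and letting $\epsilon\to0$, we get the integrated form of \eqref{ineq:maupertuis} on every subarc. This proves the claim.

The cycle $\Gamma$ is calibrated, and
\[L_0+\oH_0+\dot\varphi=\tfrac12(F-a_0)^2+\big(a_0F+\xi v+\dot\varphi\big).\]
Hence, along $\Gamma$, we have $F=a_0$ and equality in \eqref{ineq:maupertuis}. In particular, $\int_\Gamma(a_0F+\xi v)dt=0$.

Define $h$ by the equation
\begin{equation}\label{eq:h}
\int_\Gamma\big(a_1F+(\xi+P)v\big)dt=0,\qquad a_1\triangleq\sqrt{a_0^2+2(U+h)}.
\end{equation}
The integral has a positive derivative in $h$ and vanishes for $U=0$, $P=0$, $h=0$. By the implicit function theorem, $h$ is a differentiable function of $(U,P)$ near the origin, and it vanishes at the origin. Therefore $b\triangleq a_1/a_0-1$ tends to zero in $C^{0,\alpha}$ as $(U,P)\to0$.

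By \eqref{ineq:maupertuis}, along every curve,
\begin{equation}\label{ineq:chain}
L_0+U+Pv+\oH_0+h\geq a_1F+(\xi+P)v\geq-\dot\varphi-\theta[x],
\end{equation}
where $\theta[x]\triangleq(b\xi-P)v+b\dot\varphi$. The second inequality is an equality along $\Gamma$. Thus $\int\theta[\Gamma]dt=0$ by \eqref{eq:h}, and Lemma~\ref{lm:whitney} applies. For small $U$ and $P$, it gives \eqref{ineq:lock} with $\Phi=-\varphi-G$.

Finally, reparametrize $\Gamma$ so that $F=a_1$ along it. This change of time is bi-Lipschitz. It preserves the integral in \eqref{eq:h} and turns the first inequality in \eqref{ineq:chain} into an equality. So the left-hand side of \eqref{ineq:lock} has zero integral along the new cycle.

\step{4} In both cases, the calibrated curves of $L_0+U+Pv+\frac\kappa2\rho_\Gamma^\alpha$ are tame by Lemma~\ref{lm:speed}. By \eqref{ineq:lock}, their long-run average action is at least $-\oH_0-h$. This is the average action of the reparametrized cycle $\Gamma$, which is therefore optimal for this Lagrangian. Since $\rho_\Gamma^\alpha\geq D^{\alpha-1}\rho_\Gamma$, it is strictly optimal for
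\[L_1\triangleq L_0+\kappa\rho_\Gamma^\alpha+U+Pv.\]
Moreover, $\oH(L_1)=\oH_0+h$. Together with Corollary~\ref{cor:strict}, this proves statement 2.

\step{5} Let $\mu$ be a Mather measure of $L_1$, and let $W\in C^\infty(\td)$. By (W3),
\[-\oH(L_1+sW)\leq-\oH(L_1)+s\int W\,d\mu\quad\text{for all }s\in\mathbb R.\]
The left-hand side is differentiable at $s=0$, because $h$ is differentiable in $U$. Hence $\int W\,d\mu$ is the same for all Mather measures, including the occupation measure $\mu_\Gamma$ of the optimal cycle.

Let $F^2$ be strictly convex in $v$. In the Mather measure $(\mu+\mu_\Gamma)/2$, replace the conditional distribution of $v$ given $x$ by the point mass at its mean. This preserves holonomy, and it strictly decreases the action unless almost all these distributions are point masses. Hence they are point masses. Since $\mu$ and $\mu_\Gamma$ have the same projection, $\mu=\mu_\Gamma$.
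\end{proof}

Intersecting the open dense sets of statement 1 over all rational $P$, we also obtain the version of Ma\~n\'e's conjecture in which the cohomology class varies.
\begin{corollary}
For every $V$ in a residual subset of $C^{0,\alpha}(\td)$, there is an open and dense set of $P\in\rds$ for which the Lagrangian \eqref{mechanical} has a strictly optimal cycle.
\end{corollary}

\section{Persistent aperiodic Aubry set}\label{sect:solenoid}
Let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing, with $\omega(r)\to0$ as $r\to0$. The space $C^{1,\omega}(\td)$ carries the norm $\max|V|+[V]_\omega$, where
\[[V]_\omega\triangleq\max|\nabla V|+\sup_{x\neq y}\frac{|\nabla V(x)-\nabla V(y)|}{\omega(\rho(x,y))}.\]

\begin{theorem}\label{th:solenoid}
Let $d\geq3$, and let $\omega$ be as above. There are a locally Lipschitz Finsler metric $F$ and a compact set $\Sigma\subset\td$ such that the Lagrangian $L=\frac12F^2-v_1$ has the following property. For every $V$ in a neighborhood of zero in $C^{1,\omega}(\td)$, the Lagrangian $L+V$ has no optimal cycle, and $\mathcal A(L+V)=\Sigma$.
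\end{theorem}

The set $\Sigma$ is a dyadic solenoid. Its strands wind around each other at rates close to $1/3$, so that the gradient of a potential averages out and cannot favor one strand over another.

\begin{proof}
Enlarging $\omega$, we may assume that $\omega(r)\geq r$.

\step{1} Choose positive numbers $r_j$, $j\geq1$, with $r_1\leq1/100$, $r_{j+1}\leq r_j/4$ and $\omega(r_j)\leq4^{-j}$. Put
\[\nu_j\triangleq\frac{1-(-2)^{-j}}3.\]
Then $0<\nu_j\leq1/2$, the number $2^j\nu_j$ is an odd integer, and
\begin{equation}\label{ineq:nonres}
\operatorname{dist}(2^k\nu_j,\mathbb Z)\geq\frac13-\frac{2^{k-j}}3\geq\frac16\quad\text{for }0\leq k<j.
\end{equation}
Regarding $(x_2,x_3)$ as one complex coordinate, define curves in $\td$ by
\[\gamma_k(t)\triangleq\Big(t,\ \sum_{j=1}^kr_je^{2\pi i\nu_jt},\ 0,\dots,0\Big),\quad k\geq0,\qquad\gamma\triangleq\lim_{k\to\infty}\gamma_k.\]
The curve $\gamma_k$ is $2^k$-periodic, and $\gamma$ is $2$-Lipschitz. Let $\Sigma$ be the closure of $\gamma(\mathbb R)$.

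Let $n$ be an odd multiple of $2^{k-1}$. The shift $t\mapsto t+n$ fixes the terms with $j<k$ and changes the sign of the $k$-th term. Since $\sum_{j>k}r_j\leq r_k/3$,
\begin{equation}\label{ineq:return}
r_k\leq\rho(\gamma(t+n),\gamma(t))\leq3r_k.
\end{equation}

\step{2} We need the following criterion. Suppose that $w=\sum_{j\geq0}w_j$ is an $A$-Lipschitz function on $\mathbb R$, each $w_j$ is $2^j$-periodic, and $|w_j|\leq Ar_j$ for $j\geq1$. Then $w=\tilde w\circ\gamma$ for a $10A$-Lipschitz function $\tilde w$ on $\Sigma$.

Indeed, for $n$ as in \eqref{ineq:return},
\[|w(t+n)-w(t)|\leq2A\sum_{j\geq k}r_j\leq3A\rho(\gamma(t+n),\gamma(t)).\]
Given $t$ and $t'$, let $\sigma\triangleq\rho(\gamma(t),\gamma(t'))$. Comparing the first coordinates, we find $n\in\mathbb Z$ with $|t'-t-n|\leq\sigma$. Then $\rho(\gamma(t+n),\gamma(t))\leq3\sigma$, and so $|w(t')-w(t)|\leq A\sigma+9A\sigma$.

By this criterion, $\dot\gamma=X\circ\gamma$ for a Lipschitz vector field $X$ on $\Sigma$. We extend $X$ to a Lipschitz field on $\td$ whose first component is $1$, and denote its flow by $X^t$. The set $\Sigma$ is invariant. By continuity, the bounds \eqref{ineq:return} hold for $\rho(X^ny,y)$ with any $y\in\Sigma$. The period of a closed orbit of $X$ must be an integer, so $\Sigma$ contains no closed orbit.

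\step{3} We claim that, for every $q\in C^{1,\omega}(\td)$, there are a number $\langle q\rangle$ and a function $u$ on $\Sigma$ with Lipschitz constant at most $C_3[q]_\omega$ such that
\begin{equation}\label{eq:cohom}
u(X^ty)-u(y)=\int_0^t\big(q(X^sy)-\langle q\rangle\big)ds,\qquad y\in\Sigma,\ t\in\mathbb R.
\end{equation}
Here $C_3$ depends only on $d$.

We may assume that $[q]_\omega=1$. Put $q_0\triangleq q\circ\gamma_0$, and $q_j\triangleq q\circ\gamma_j-q\circ\gamma_{j-1}$ for $j\geq1$. Let $g_k\triangleq(\partial_2q-i\partial_3q)\circ\gamma_k$ for $k\geq0$, and $g_{-1}\triangleq0$. For $j\geq1$,
\[\Big|q_j(t)-r_j\operatorname{Re}\big(g_{j-1}(t)e^{2\pi i\nu_jt}\big)\Big|\leq r_j\omega(r_j)\leq4^{-j}r_j.\]
The function $g_k-g_{k-1}$ is $2^k$-periodic and bounded by $4^{-k}$. Let $k<j$. The integrals of $(g_k-g_{k-1})(s)e^{2\pi i\nu_js}$ over consecutive intervals of length $2^k$ form a geometric progression. Its ratio $z=e^{2\pi i2^k\nu_j}$ satisfies $|1-z|\geq1$ by \eqref{ineq:nonres}. Taking the last incomplete interval into account, we obtain
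\[\Big|\int_0^t(g_k-g_{k-1})(s)e^{2\pi i\nu_js}ds\Big|\leq3\cdot2^{-k}\quad\text{for all }t\geq0.\]
Summation over $k=0,\dots,j-1$ gives
\[\Big|\int_0^tq_j\,ds\Big|\leq7r_j\quad\text{for }0\leq t\leq2^j.\]

Let $\bar q_j$ be the mean of $q_j$ over $[0,2^j]$, and put $w_j(t)\triangleq\int_0^t(q_j-\bar q_j)ds$. Then $w_j$ is $2^j$-periodic, and $|w_j|\leq14r_j$ for $j\geq1$. The number $\langle q\rangle\triangleq\sum_j\bar q_j$ is the limit of the means of $q\circ\gamma_k$, so it lies in the range of $q$. The function $w=\sum_jw_j$ has derivative $q\circ\gamma-\langle q\rangle$, which is bounded by $D$. Step~2 provides $u$ with $w=u\circ\gamma$. Identity \eqref{eq:cohom} holds on $\gamma(\mathbb R)$, and by continuity on $\Sigma$. It shows that $\langle q\rangle$ is the time average of $q$ along $\gamma$.

\step{4} Define
\[F(x,v)\triangleq\big(1+\rho_\Sigma(x)\big)|v_1|+|v-v_1X(x)|.\]
This function is locally Lipschitz and is a norm in $v$. Note that
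\begin{equation}\label{ineq:F}
F(x,v)-v_1\geq\rho_\Sigma(x)|v_1|+|v-v_1X(x)|.
\end{equation}
Let $\Lambda$ be the Lipschitz constant of $X$, and put $\epsilon\triangleq1/(12+24\Lambda)$.

Let $V$ be small in $C^{1,\omega}$. By the intermediate value theorem, there is $h$ with $|h-\frac12|\leq\max|V|$ such that $q\triangleq\sqrt{2(V+h)}$ satisfies $\langle q\rangle=1$. As $V\to0$, we have $q\to1$ in $C^{1,\omega}$. We fix the neighborhood of zero so that $q\geq3/4$, and so that both $q$ and the function $u$ from \eqref{eq:cohom} are $\epsilon$-Lipschitz. Set
\[G(x)\triangleq\min_{y\in\Sigma}\big[u(y)+2\epsilon\rho(x,y)\big].\]
This function is Lipschitz. If $y$ attains the minimum, comparison with a point of $\Sigma$ nearest to $x$ gives $\rho(x,y)\leq3\rho_\Sigma(x)$. Using $X^{sv_1}y$ as a competitor for $G(x+sv)$, we get, for $s$ of either sign,
\[G(x+sv)-G(x)\leq s\big(q(y)-1\big)v_1+2\epsilon|s|\,|v-v_1X(y)|+o(s).\]
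Hence, a.e.\ along every curve, with $v=\dot x$,
\[\begin{split}
\Big|\frac d{dt}G(x)-\big(q(x)-1\big)v_1\Big|&\leq2\epsilon|v-v_1X(x)|+3\epsilon(1+2\Lambda)\rho_\Sigma(x)|v_1|\\
&\leq\frac14(F-v_1).
\end{split}\]
We combine this with the identity
\begin{equation}\label{eq:identity}
L+V+h=\frac12(F-q)^2+q(F-v_1)+(q-1)v_1
\end{equation}
and arrive at
\begin{equation}\label{ineq:final}
L+V+h-\frac d{dt}G(x)\geq\frac12(F-q)^2+\frac12(F-v_1).
\end{equation}

\step{5} If $|v_1|\geq1/4$, the right-hand side of \eqref{ineq:final} is at least $\rho_\Sigma/8$. If $|v_1|<1/4$, it is at least $1/32$, as one sees by considering the cases $F\leq1/2$ and $F>1/2$. So it is always at least $\kappa\rho_\Sigma$, where $\kappa\triangleq1/(32D)$. Therefore
\[\oH(L+V)\leq\oH(L+V-\kappa\rho_\Sigma)\leq h.\]
Along the solutions to $\dot x=q(x)X(x)$ lying in $\Sigma$, relations \eqref{eq:cohom} and \eqref{eq:identity} give $L+V+h=\frac d{dt}u(x)$. Thus $\oH(L+V)\geq h$, and both inequalities above are equalities. By Proposition~\ref{prop:turnpike}, $\mathcal A(L+V)\subset\Sigma$.

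By \eqref{ineq:return}, each of these solutions returns arbitrarily close to its initial point at arbitrarily large times. Closing it by a segment gives cycles along which the integral of $L+V+h$ tends to zero. Hence $\mathcal A(L+V)=\Sigma$.

Finally, the right-hand side of \eqref{ineq:final} would vanish a.e.\ along an optimal cycle. This means that $F=v_1=q>0$. By \eqref{ineq:F}, the cycle would lie in $\Sigma$ and satisfy $\dot x=q(x)X(x)$. It would therefore trace a closed orbit of $X$ in $\Sigma$, and by Step~2 there is none.
\end{proof}

\end{document}
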